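# The weak-coupling limit of the Berendsen heat bath in replica-exchange molecular dynamics

Claude

*Autonomous unpublished manuscript*

We study long-run averages of replica-exchange molecular dynamics when each replica is attached to a Berendsen heat bath. This algorithm does not preserve the Boltzmann ensemble, and we ask whether its error disappears as the coupling to the bath is weakened. We treat exactly integrated dynamics, smooth potentials with at least three degrees of freedom, and swap attempts at Poisson times of fixed rate. If momenta are rescaled at swaps and there are at least three temperatures, we prove that infinite-time averages of bounded continuous observables, from almost every initial state, tend to their Boltzmann values as the coupling tends to zero. This holds for every periodic potential whose critical set contains no straight line, for generic confining potentials subject to a growth condition, and for Gaussian targets with distinct frequencies. No ergodicity of the Newtonian dynamics is assumed. If momenta are instead exchanged unchanged, some bounded observable has a nonzero error that is independent of the coupling. For Gaussian targets we also show that two temperatures do not suffice, and that with rationally independent frequencies and no rescaling the weak-coupling limit gives all normal modes of a replica the same energy.

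## I. INTRODUCTION

Replica-exchange molecular dynamics (REMD) [1] is justified by assuming that each replica, run alone, preserves the canonical ensemble. The Berendsen heat bath [2] violates this assumption. Cooke and Schmidler [3] showed that REMD inherits the defect, and exhibited large errors for Gaussian targets and for alanine dipeptide. Rosta, Buchete, and Hummer [4] found that it shifts folding equilibria. Lin and van Gunsteren [5] observed that the artifact can be reduced by very strong coupling or by infrequent exchanges. Failures of the bath without exchanges are also well documented [6–8].

Here we ask about the opposite regime. *Does the error of Berendsen REMD vanish when the bath is made weak?* There is a reason to expect that it does not. A single replica then approaches constant-energy dynamics, and the approximate theory of Morishita [9] predicts a microcanonical ensemble.

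The answer depends on a detail that is irrelevant to correctness when the thermostat is canonical. A swap may exchange momenta unchanged, as in the formulation of Ref. [3], or it may rescale them to the new temperatures [1,10,11]. We prove that in the first case the error persists. In the second it vanishes, given three or more temperatures and the conditions of Sec. II, because the rescaled swaps act as a thermostat themselves. We know of no earlier theorem identifying this limit.

The simulation length goes to infinity *before* the coupling goes to zero, so it is not enough to prove ergodicity without the bath. The process without the bath can have singular stationary states, for instance on symmetric configurations, and an arbitrarily weak dissipative force might make them attracting. Our main observation is that the bath expands Boltzmann-weighted phase-space volume on average in each singular state that could arise as a limit, while almost no trajectory can sustain such expansion.

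After defining the algorithm, we prove the bound on expansion and classify the possible limits. We then derive the positive and negative results, and apply them to examples that include the high-dimensional Gaussian of Ref. [3].

## II. REPLICA EXCHANGE WITH A BERENDSEN HEAT BATH

### A. Dynamics and swaps

We use mass-weighted coordinates and set $k_B=1$. The configuration space $\mathcal Q$ is a flat torus $\mathbb R^d/\Lambda$ or $\mathbb R^d$. Throughout, $d\ge3$ and $U\in C^\infty(\mathcal Q)$. On $\mathbb R^d$ we also assume that $U$ is bounded below, that $e^{-U/T}$ is integrable for $T>0$, and that

$$|\nabla U(q)|\to\infty\ \text{ as }|q|\to\infty,\qquad \|\nabla^2U\|\le C(1+|\nabla U|).\tag{1}$$

The Berendsen method multiplies the momentum at each step by $[1+\gamma\Delta t(dT/|p|^2-1)]^{1/2}$, where $1/\gamma$ is the coupling time. Its continuous-time form is

$$\dot q=p,\qquad \dot p=-\nabla U(q)+\frac\gamma2\Big(\frac{dT}{|p|^2}-1\Big)p.\tag{2}$$

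For $\gamma>0$, solutions with $p\neq0$ exist for all positive times and keep $p\ne0$. Indeed, the energy grows at most linearly, and on bounded sets $|p|$ increases whenever it is small.

Fix temperatures $0<T_1<\dots<T_k$, and put

$$a_i=\sqrt{T_i},\qquad u_i=p_i/a_i,\qquad H_i=U(q_i)+\tfrac12|p_i|^2 .$$

The state is $x=(q_i,u_i)_{i\le k}\in\mathcal X=(\mathcal Q\times\mathbb R^d)^k$. Let $\mathcal X_0$ be the subset on which every $u_i\neq0$. The target is the probability measure $\pi=\rho\,dx$ with $\rho\propto\exp(-\sum_iH_i/T_i)$.

We compare two swap maps $\sigma_i$:

- The *plain swap* exchanges $(q_i,p_i)$ with $(q_{i+1},p_{i+1})$.
- The *rescaled swap* exchanges $(q_i,u_i)$ with $(q_{i+1},u_{i+1})$. This is the rule of Sugita and Okamoto [1].

Both are volume-preserving involutions. As in Ref. [12], each $\sigma_i$ is attempted at the times of an independent Poisson process of rate $\nu>0$. It is accepted with probability $\alpha_i=\min\{1,\rho\circ\sigma_i/\rho\}$. The resulting process $x_t$ has generator $X+\gamma R+S$, where

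$$X=\sum_i(a_iA_i+a_i^{-1}B_i),\qquad A_i=u_i\cdot\partial_{q_i},\qquad B_i=-\nabla U(q_i)\cdot\partial_{u_i},$$

$$R=\frac12\sum_i\Big(\frac d{|u_i|^2}-1\Big)u_i\cdot\partial_{u_i},\qquad S\phi=\nu\sum_{i<k}\alpha_i\,(\phi\circ\sigma_i-\phi).$$

Time averages are written $\mu_t(f)=t^{-1}\int_0^tf(x_s)\,ds$. "Almost surely" means with probability one for Lebesgue-almost every initial state. For a bounded smooth function $\phi$, the compensated sum of the jumps of $\phi(x_t)$ is a martingale with predictable quadratic variation $O(t)$. The martingale law of large numbers therefore gives

$$\mu_t\big((X+\gamma R+S)\phi\big)\to0\quad\text{almost surely}.\tag{3}$$

### B. Conditions on the potential

The positive result uses either of two conditions.

**(H1)** $\mathcal Q$ is a torus, and there are no $q$ and $v\ne0$ with $\nabla U(q+tv)=0$ for all $t\in\mathbb R$.

For the second, set $U_0=U$, $U_{n+1}=\nabla U\cdot\nabla U_n$, and $V(q)=\operatorname{span}\{\nabla U_n(q):n\ge1\}$.

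**(H2)** $\mathcal Q=\mathbb R^d$, and for all $q,v\in\mathbb R^d$ we have $v\in V(q+tv)$ for almost every $t\in\mathbb R$.

Every Morse function on a torus satisfies (H1). We verify (H2) for Gaussians with distinct frequencies in Sec. VII and for generic potentials in Appendix A.

## III. PHASE-SPACE VOLUME AND TIME AVERAGES

The results of this section hold for both swaps and need neither (H1) nor (H2). Define

$$\psi(u)=|u|^2+\frac{d(d-2)}{|u|^2}-2d,\qquad \Psi=\sum_i\psi(u_i),\qquad \Theta=\Psi+2dk,$$

with $\psi(0)=+\infty$. Then $\Psi\ge-4k$ and $\Theta\ge1$. A standard Gaussian vector $g$ in $\mathbb R^d$ has $E|g|^{-2}=1/(d-2)$, so $\pi(\Psi)=0$. Direct differentiation gives

$$\operatorname{div}(\rho X)=0,\qquad \operatorname{div}(\rho R)=\tfrac12\Psi\rho\quad\text{on }\mathcal X_0.\tag{4}$$

Thus $\gamma\Psi/2$ is the rate at which the bath expands $\pi$-volume.

### A. An entropy inequality

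The first part of the next lemma is a form of the positivity of entropy production [13]. The proof adapts a standard $L^2$ bound for Feynman–Kac semigroups [14] to a flow that does not preserve the reference measure.

**Lemma 3.1:** *If $\gamma>0$, then almost surely*

$$\limsup_{t\to\infty}\mu_t(\Psi)\le0.\tag{5}$$

*If $\gamma\ge0$ and $\phi$ is bounded and Borel, then almost surely*

$$\limsup_{t\to\infty}|\mu_t(S\phi)|\le4k\sqrt{\gamma\nu}\,\|\phi\|_\infty.\tag{6}$$

*Proof:* Let $\Phi_t$ be the forward flow of $X+\gamma R$, and put

$$G_tf=\exp\Big(\frac\gamma4\int_0^t\Psi\circ\Phi_s\,ds\Big)\,f\circ\Phi_t,$$

omitting the exponential when $\gamma=0$. Since $\Phi_t$ is injective, Eq. (4) and a change of variables show that $\pi((G_tf)^2)$ equals the $\pi$-integral of $f^2$ over the image of $\Phi_t$. Hence $G_t$ is a contraction semigroup on $L^2(\pi)$. For $f\in C_c(\mathcal X_0)$ we have $G_tf\to f$ pointwise as $t\to0$. Together with the norm bound, this gives strong continuity.

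Let $\Gamma_\phi=-e^{-\phi}Se^\phi$, a bounded function. The weight $c_i=\rho\alpha_i=\min\{\rho,\rho\circ\sigma_i\}$ is invariant under $\sigma_i$. Writing $f=e^\phi r$, we obtain

$$\langle f,(S+\Gamma_\phi)f\rangle_\pi=-\frac\nu2\sum_i\int c_i\,e^{\phi+\phi\circ\sigma_i}(r\circ\sigma_i-r)^2\,dx\le0.$$

Adding a bounded dissipative operator to the generator of a contraction semigroup gives another contraction semigroup, represented by the Dyson–Phillips series [15]. With $\lambda=(k-1)\nu$ and $K=S+\lambda+\Gamma_\phi$, that semigroup is

$$P_t=e^{-\lambda t}\sum_{n\ge0}\int_{t_0+\dots+t_n=t}G_{t_0}KG_{t_1}\cdots KG_{t_n}\,dt_1\cdots dt_n .$$

The operator $S+\lambda$ is $\lambda$ times the transition operator of one swap attempt. Conditioning on the attempt times and expanding $\exp\int\Gamma_\phi$ in a power series therefore gives

$$E_\pi\exp\int_0^t\Big(\frac\gamma4\Psi+\Gamma_\phi\Big)(x_s)\,ds=\langle1,P_t1\rangle_\pi\le1.$$

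The expansion converges absolutely, as is seen by replacing $\Gamma_\phi$ with $|\Gamma_\phi|$.

By Markov's inequality and the Borel–Cantelli lemma, the integral up to an integer time $n$ is almost surely at most $2\log n$ for large $n$. The integrand is bounded below, so

$$\limsup_{t\to\infty}\mu_t\big(\tfrac\gamma4\Psi+\Gamma_\phi\big)\le0.$$

Taking $\phi=0$ proves Eq. (5). In general, $\Psi\ge-4k$ gives $\limsup\mu_t(\Gamma_\phi)\le k\gamma$.

Now let $\|\phi\|_\infty\le1$ and $0<\eta\le1/2$. Since $e^y-1\le y+y^2$ for $|y|\le1$, we have $\Gamma_{\pm\eta\phi}\ge\mp\eta S\phi-4k\nu\eta^2$. Therefore

$$\limsup_{t\to\infty}|\mu_t(S\phi)|\le k\gamma/\eta+4k\nu\eta .$$

For $0<\gamma\le\nu$ take $\eta=\frac12\sqrt{\gamma/\nu}$. For $\gamma=0$ let $\eta\to0$ along a sequence. For $\gamma>\nu$ use $|S\phi|\le2k\nu$. □

### B. Limits at weak coupling

Call a probability measure $\mu$ on $\mathcal X$ *balanced* if

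$$\mu(X\phi)=\mu(S\phi)=0\quad\text{for all }\phi\in C_c^\infty(\mathcal X).$$

Such a measure is stationary for the Newtonian motion and for the swaps separately. Entropy is used to obtain a similar separation, for randomly perturbed Hamiltonian systems, in Ref. [16].

**Lemma 3.2:** *For each $\gamma\in(0,1]$ there is an almost sure set of trajectories with the following property. Let $\gamma_n\to0$, choose one trajectory from the set for each $\gamma_n$, and let $\mu^n$ be its time-average measure at time $t_n$. If the $t_n$ grow fast enough, then $(\mu^n)$ is tight and $\limsup\mu^n(\Psi)\le0$. Every weak limit point $\mu$ is balanced and satisfies $\mu(\Psi)\le0$.*

*Proof:* Choose $\phi_1,\phi_2,\ldots\in C_c^\infty(\mathcal X)$ so that every function in $C_c^\infty(\mathcal X)$ is a $C^1$ limit of members with supports in a common compact set. We have $|R\phi_m|\le C_m\Theta$. Equations (3), (5), and (6) give, almost surely,

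$$\limsup_{t\to\infty}\big(|\mu_t(X\phi_m)|+|\mu_t(S\phi_m)|\big)\le C_m'\sqrt\gamma.\tag{7}$$

Equation (5) controls the momenta. On $\mathbb R^d$ we must also control the positions. Write $\langle v\rangle=(1+|v|^2)^{1/2}$ and apply Eq. (3) to the bounded function

$$\chi=\sum_i\frac{\nabla U(q_i)\cdot u_i}{\langle\nabla U(q_i)\rangle\langle u_i\rangle}.$$

By Eq. (1), $|A_i\chi|+|R\chi|+|S\chi|\le C\Theta$. The derivative of $u/\langle u\rangle$ is at least $\langle u\rangle^{-3}I$, which gives a lower bound on $-B_i\chi$. Hence

$$\limsup_{t\to\infty}\mu_t\Big(\sum_i\frac{|\nabla U(q_i)|^2}{\langle\nabla U(q_i)\rangle\langle u_i\rangle^3}\Big)\le C,\tag{8}$$

with $C$ independent of $\gamma\le1$.

Take $t_n$ so large that Eqs. (5), (8), and (7) for $m\le n$ hold at time $t_n$ up to an error $1/n$. The sum of $\Theta$ and the integrand in Eq. (8) has relatively compact sublevel sets, which proves tightness. The functions $X\phi_m$ and $S\phi_m$ are bounded and continuous, so limit points are balanced. Finally, $\Psi$ is lower semicontinuous and bounded below, so $\mu(\Psi)\le0$. □

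## IV. BALANCED MEASURES FOR RESCALED SWAPS

In this section swaps are rescaled, $k\ge3$, and $\mu$ is balanced. Such measures need not be unique: all replicas at rest at a minimum of $U$ give one example. We show that the inequality $\mu(\Psi)\le0$ selects $\pi$.

Let $h=\rho^{-1}\mu$, a locally finite measure. Let $\mathfrak g$ be the space of smooth vector fields $Y$ such that $\int Y\phi\,dh=0$ for all $\phi\in C_c^\infty(\mathcal X)$. It is a Lie algebra, since $[Y,Z]\phi=Y(Z\phi)-Z(Y\phi)$. Differentiating $\int\phi\circ e^{tY}dh$ in $t$ shows that the flow of any complete $Y\in\mathfrak g$ preserves $h$.

Lie brackets are a standard tool for randomly switched flows [17] and degenerate thermostats [18]. Here we must also treat measures carried by sets on which the brackets fail to span.

### A. Separating free motion from the force

**Lemma 4.1:** *The algebra $\mathfrak g$ contains $X$, $A_i-A_j$, and $B_i-B_j$ for all $i,j$.*

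*Proof:* Let $\bar h$ be the average of $h$ over permutations of the replicas, and write $h=r\bar h$. The equations $\mu(S\phi)=0$ say that

$$\sum_ic_i\,(r\circ\sigma_i-r)=0\qquad\bar h\text{-almost everywhere}.$$

This identity holds at every point of almost every permutation orbit. Each $c_i$ is positive, so the maximum principle makes $r$ constant on those finite orbits. Thus $h$ is permutation invariant.

Since $X\rho=0$, we have $\int X\phi\,dh=\mu(X(\phi/\rho))=0$. So $\mathfrak g$ contains $X$ and every field obtained from it by permuting the coefficients $a_1,\dots,a_k$. Subtract two such fields that differ only in assigning $a_l,a_m$ to replicas $i,j$ in opposite orders. Dividing by $a_l-a_m$ gives

$$(A_i-A_j)-\frac1{a_la_m}(B_i-B_j)\in\mathfrak g.$$

The choices $(l,m)=(1,2)$ and $(1,3)$ separate the two terms. □

We will deduce that the momenta are mixtures of centered Gaussians, possibly degenerate. The next lemma shows that the bath expands volume on average in the degenerate ones.

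**Lemma 4.2:** *Let $u$ be a centered Gaussian vector in $\mathbb R^d$, and let $m=E|u|^2/d$. Then*

$$E\psi(u)\ge d(1-m)^2/m,$$

*where the right side is $+\infty$ if $m=0$.*

*Proof:* Write $|u|^2=\sum_b\lambda_bg_b^2$ with $g$ standard Gaussian. Averaging over cyclic permutations of the $\lambda_b$ and using convexity of $1/y$ gives

$$E|u|^{-2}\ge E(m|g|^2)^{-1}=\frac1{m(d-2)}.$$

Hence $E\psi(u)\ge dm+d/m-2d$. □

### B. Periodic potentials

**Lemma 4.3:** *Assume (H1). If $\mu(\Psi)\le0$, or if $\mu$ is absolutely continuous, then $\mu=\pi$.*

*Proof:* Fix $i\neq j$, and put

$$z=(q_i,q_j),\qquad w=(u_i,-u_j),\qquad \mathcal U(z)=U(q_i)+U(q_j),\qquad F=-\nabla\mathcal U.$$

By Lemma 4.1, $h$ is invariant under the *drifts* $z\mapsto z+tw$ and the *kicks* $w\mapsto w+tF(z)$, with all other coordinates fixed. The function $\mathcal U$ has no line of critical points, since such a line would project to one for $U$.

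Call a subspace of $\mathbb R^{2d}$ *rational* if it is spanned by vectors of $\Lambda\times\Lambda$. There are countably many such subspaces. Let $h_V$ be the restriction of $h$ to the set where $V$ is the smallest rational subspace containing $w$, so that $h=\sum_Vh_V$. On this set the drift orbit of $z$ is dense in the compact subtorus $z+V$, by Kronecker's theorem. Conditioning on the coordinates other than $z$ shows that $h_V$ is invariant under translations of $z$ by $V$.

For each rational $V$, the images of $\{w\in V,\ F(z)\notin V\}$ under different kicks are disjoint and have equal $h$-measure. Since $h$ is $\sigma$-finite, this measure is zero. It follows that $\{w\in V\}$ is kick invariant up to null sets. Removing the corresponding sets for smaller rational subspaces shows that $h_V$ is kick invariant. It also follows, using translation invariance and continuity of $F$, that $h_V$-almost everywhere

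$$F(z+v)\in V\quad\text{for every }v\in V.\tag{9}$$

We claim that the vectors in Eq. (9) span $V$. Otherwise some nonzero $v_0\in V$ is orthogonal to all of them, and $\mathcal U$ is constant in the direction $v_0$ on $z+V$. Let $z_0$ minimize $\mathcal U$ on $z+V$. The whole line $z_0+\mathbb Rv_0$ then consists of minimizers, so the component of $F$ along $V$ vanishes on it. By Eq. (9), $F$ itself vanishes on the line, a contradiction.

Conjugating kicks by translations shows that $h_V$ is invariant under

$$w\mapsto w+tF(z+v),\qquad t\in\mathbb R,\ v\in V.$$

Condition on all coordinates other than $w$, and use a countable dense set of pairs $(t,v)$. The translations preserving a locally finite measure form a closed group. Almost every conditional measure is therefore invariant under $V$. It is also carried by $V$, so it is a multiple of Lebesgue measure on $V$.

Under the normalized measure $\rho h_V$, the vector $w$ is thus standard Gaussian on $V$. In particular, $u_i$ and $u_j$ are centered Gaussians with $E|u_i|^2+E|u_j|^2=\dim V$. Lemma 4.2 gives

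$$\mu\big(\psi(u_i)+\psi(u_j)\big)\ge0,$$

with equality only if $h_V=0$ for every $V\ne\mathbb R^{2d}$.

If $\mu(\Psi)\le0$, summing over pairs forces equality for every pair. If $\mu$ is absolutely continuous, those $h_V$ vanish automatically. In either case $h$ is invariant under all translations of $(z,w)$, for every pair $i,j$. So $h$ is a multiple of Lebesgue measure, and $\mu=\pi$. □

### C. Confining potentials

**Lemma 4.4:** *Assume (H2). If $\mu(\Psi)\le0$, or if $\mu$ is absolutely continuous, then $\mu=\pi$.*

*Proof:* For a smooth function $W$, put $B_i^W=-\nabla W(q_i)\cdot\partial_{u_i}$. Then

$$[B_i^W,A_i]=-\nabla W\cdot\partial_{q_i}+(\nabla^2W\,u_i)\cdot\partial_{u_i},\qquad [B_i,[B_i^W,A_i]]=B_i^{\nabla U\cdot\nabla W}.$$

Fields belonging to different replicas commute. For distinct $i,j,l$ it follows that

$$B_i^{U_1}=[B_i-B_l,[B_i-B_j,A_i-A_j]],\qquad B_i^{U_{n+1}}=[B_i-B_j,[B_i^{U_n},A_i-A_j]].$$

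Thus $B_i^{U_n}\in\mathfrak g$ for every $n\ge1$. Conditioning as in Lemma 4.3, we find that the conditional measures of $h$ in $u_i$ are invariant under translations by $V(q_i)$.

By (H2), every orbit of $A_i-A_j$ meets the Borel set $\{u_i\notin V(q_i)\}$ at a null set of times. Invariance of $h$ and Fubini's theorem show that this set is $h$-null. Under $\mu$, therefore, $u_i$ is conditionally standard Gaussian on $V(q_i)$.

Lemma 4.2 gives $\mu(\psi(u_i))\ge0$, with equality only if $V(q_i)=\mathbb R^d$ almost everywhere. Either hypothesis of the lemma now forces $V(q_i)=\mathbb R^d$ $\mu$-almost everywhere, for all $i$. So $\mathfrak g$ contains each coordinate field $\partial_{u_{ib}}$, and also $[\partial_{u_{ib}},X]=a_i\partial_{q_{ib}}$. Hence $h$ is a multiple of Lebesgue measure. □

## V. RECOVERY OF THE BOLTZMANN ENSEMBLE

Call an observable $f$ *admissible* if it is continuous on $\mathcal X_0$ and $|f|\le C\Theta$ for some $C$. This includes all bounded continuous observables and the kinetic energies.

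**Theorem 5.1:** *In the setting of Sec. II, assume (H1) or (H2), and use rescaled swaps with $k\ge3$. Fix the temperatures and the swap rate $\nu>0$. For every admissible $f$ and every $\varepsilon>0$ there is $\gamma_0>0$ such that, for each $0<\gamma<\gamma_0$,*

$$\limsup_{t\to\infty}\Big|\frac1t\int_0^tf(x_s)\,ds-\pi(f)\Big|\le\varepsilon$$

*with probability one, for almost every initial state.*

*Proof:* Suppose not. Then we can choose $\gamma_n\to0$, trajectories, and times as in Lemma 3.2 so that $|\mu^n(f)-\pi(f)|>\varepsilon$ for all $n$. Every limit point of the tight sequence $(\mu^n)$ is balanced and satisfies $\mu(\Psi)\le0$. By Lemma 4.3 or 4.4, $\mu^n\to\pi$ weakly.

The functions $C\Theta\pm f$ are nonnegative and continuous on the open set $\mathcal X_0$, which has full $\pi$-measure. Hence

$$\liminf_n\mu^n(C\Theta\pm f)\ge\pi(C\Theta\pm f).$$

Lemma 3.2 also gives $\limsup\mu^n(\Theta)\le2dk=\pi(\Theta)$. Together these imply $\mu^n(f)\to\pi(f)$, a contradiction. □

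The bath can even be removed.

**Corollary 5.2:** *Under the assumptions of Theorem 5.1, the process with $\gamma=0$ preserves $\pi$ and is ergodic.*

*Proof:* Both $X$ and $S$ preserve $\pi$. Let $\mu$ be $\pi$ conditioned on an invariant set of positive measure. Equations (3) and (6) give $\mu_t(S\phi)\to0$ and $\mu_t(X\phi)\to0$ almost surely for $\phi\in C_c^\infty(\mathcal X)$. Taking expectations under the stationary law $\mu$ shows that $\mu$ is balanced. It is absolutely continuous, so $\mu=\pi$ by Lemma 4.3 or 4.4. □

For $\gamma>0$ a bias remains, in agreement with Ref. [3]. Let $\phi\in C_c^\infty(\mathcal X_0)$ and $f=(X+S)\phi$, so that $\pi(f)=0$. Apply Theorem 5.1 to $R\phi$ and use Eqs. (3) and (4). Almost surely, every limit point of $\mu_t(f)$ equals

$$\tfrac12\gamma\,\pi(\Psi\phi)+o(\gamma).$$

The error in Theorem 5.1 therefore cannot be $o(\gamma)$ in general.

## VI. FAILURE OF PLAIN SWAPS

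A plain swap only permutes the energies. It cannot restore the energy fluctuations that the bath suppresses.

**Theorem 6.1:** *Let $U$ be any potential allowed in Sec. II A, and use plain swaps with any $k\ge1$. There is a bounded continuous $f$, depending only on $U$ and the temperatures, such that $\pi(f)\neq0$ but $\mu_t(f)\to0$. The convergence holds for every $\gamma>0$, every initial state in $\mathcal X_0$, and every locally finite sequence of swaps.*

*Proof:* For $g\in C_c^\infty(\mathbb R)$, put

$$f_g=\sum_ig(H_i)\big(dT_i-|p_i|^2\big).\tag{10}$$

This is bounded because $U$ is bounded below. Let $G$ be a primitive of $g$. The bounded quantity $\sum_iG(H_i)$ is unchanged by swaps, and has derivative $\gamma f_g/2$ between them. Hence $\mu_t(f_g)\to0$.

Gaussian integration by parts gives

$$\pi(f_g)=-\sum_iT_i\,\pi\big(g'(H_i)|p_i|^2\big)=-\int_{\mathbb R}g'\,d\mathfrak m$$

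for a finite nonzero positive measure $\mathfrak m$ independent of $g$. If this vanished for all $g$, then $\mathfrak m$ would be a multiple of Lebesgue measure on $\mathbb R$, which is impossible. □

## VII. EXAMPLES

### A. Periodic systems

Theorem 5.1 covers every smooth periodic potential with isolated critical points, whatever its barriers or discrete symmetries. It includes separable potentials such as $\sum_b\cos q_b$, whose Newtonian dynamics is integrable.

Some condition like (H1) is needed. If $U$ is invariant under translation in a direction $v$, then Eq. (2) preserves the sign of $v\cdot p$. A simulation started with all $v\cdot p_i>0$ keeps this property, so Theorem 5.1 fails. For a translation-invariant particle system, (H1) should therefore be checked on the smaller torus obtained by removing the center-of-mass motion.

### B. Gaussian targets

Let $U(q)=\frac12\sum_b\omega_b^2q_b^2$, with all $\omega_b>0$.

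#### 1. Rescaled swaps with at least three temperatures

Here $\nabla U_n(q)=2^n(\omega_b^{2n+2}q_b)_b$. If the frequencies are distinct, the Vandermonde determinant gives

$$V(q)=\operatorname{span}\{e_b:q_b\neq0\}.$$

A similar calculation appears in Ref. [18]. When $v_b\neq0$, the coordinate $q_b+tv_b$ vanishes for only one $t$. Thus (H2) holds and Theorem 5.1 applies.

#### 2. Rescaled swaps with two temperatures

**Theorem 7.1:** *For every Gaussian target, the conclusion of Theorem 5.1 fails when $k=2$.*

*Proof:* The quantity

$$J=a_1a_2\,u_1\cdot u_2+\sum_b\omega_b^2q_{1b}q_{2b}$$

is preserved by $X$ and by the rescaled swap. For $g\in C_c^\infty(\mathbb R)$, the observable $f=R(g\circ J)$ is admissible. Its time average tends to zero on every trajectory, because $\gamma f$ is the derivative of the bounded quantity $g(J)$.

By Eq. (4), $\pi(f)=-\frac12\pi(\Psi g(J))$. In this integration by parts the boundary terms at $|u_i|=\delta$ are $O(\delta^{d-2})$ and vanish. If $\pi(f)=0$ for all $g$, dominated convergence would give $\pi(\Psi J^4)=0$.

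For a standard Gaussian $u$, the values of $E[\psi(u)|u|^{2m}]$ at $m=0,1,2$ are $0,0,8d$. Expanding $J^4$ therefore gives $\pi(\Psi J^4)=48d\,T_1^2T_2^2\ne0$. □

#### 3. Plain swaps

For plain swaps we can locate the limiting ensemble. Define the mode energies $E_{ib}=\frac12(p_{ib}^2+\omega_b^2q_{ib}^2)$ and the compact set

$$\mathcal M=\{x:\ dT_1\le H_i\le dT_k\ \text{ and }\ E_{ib}=H_i/d\ \text{ for all }i,b\}.$$

**Theorem 7.2:** *Suppose the $\omega_b$ are linearly independent over the rationals, and use plain swaps with any $k\ge1$. For every open set $\mathcal N\supset\mathcal M$ and every $\varepsilon>0$, all sufficiently small $\gamma>0$ satisfy $\liminf_{t\to\infty}\mu_t(\mathcal N)\ge1-\varepsilon$ almost surely.*

*Proof:* Almost surely all mode energies are positive at all times. Introduce phases by

$$p_{ib}=\sqrt{2E_{ib}}\cos\theta_{ib},\qquad \omega_bq_{ib}=\sqrt{2E_{ib}}\sin\theta_{ib},$$

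and regard the trajectory as lying in $\widehat{\mathcal X}=([0,\infty)\times S^1)^{dk}$. The projection to $\mathcal X$ is proper, and smooth compactly supported functions on $\widehat{\mathcal X}$ satisfy $|R\phi|\le C\Theta$. The proof of Lemma 3.2 therefore applies on $\widehat{\mathcal X}$. Arguing by contradiction as in Theorem 5.1, it suffices to show that each limit point $\mu$ is carried by the preimage of $\mathcal M$, provided the times $t_n$ grow fast enough.

Such a $\mu$ is invariant under $\theta_{ib}\mapsto\theta_{ib}+\omega_bt$. By rational independence, the phases of any one replica are independent and uniform, conditionally on its energies.

The proof of Theorem 6.1 lets us arrange that $\mu(f_g)=0$ for a countable family of functions $g$ in Eq. (10). Averaging over phases turns this into

$$\sum_i\mu\big(g(H_i)(dT_i-H_i)\big)=0.$$

Using $g\ge0$ supported below $dT_1$ or above $dT_k$ gives $dT_1\le H_i\le dT_k$ $\mu$-almost everywhere.

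Next consider $L=-\sum_{i,b}\log(E_{ib}/H_i)$. It is nonnegative and is unchanged by $X$ and by swaps, so $\limsup\mu_t(-RL)\le0$. With

$$s_i=\sum_b\cos^2\theta_{ib},\qquad \kappa_i=\sum_b\frac{E_{ib}}{H_i}\cos^2\theta_{ib},$$

differentiation gives

$$-RL=\sum_i\Big[\frac{dT_i}{2H_i}\Big(\frac{s_i}{\kappa_i}-d\Big)-(s_i-d\kappa_i)\Big].\tag{11}$$

Between swaps $\dot H_i\ge\gamma(dT_1/2-H_i)$, and swaps only permute the energies. Eventually, then, every $H_i$ exceeds $dT_1/4$. Setting the function in Eq. (11) to zero outside this region does not change its long-run averages. The modified function is bounded below and $\mu$-almost everywhere continuous. For sufficiently large $t_n$, weak convergence therefore yields $\mu(-RL)\le0$.

The phase average of $s_i-d\kappa_i$ is zero. Let $\kappa_i^{(1)},\dots,\kappa_i^{(d)}$ be obtained from $\kappa_i$ by cyclically permuting the energy fractions $E_{ib}/H_i$. They sum to $s_i$, so

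$$\frac1d\sum_r\frac{s_i}{\kappa_i^{(r)}}\ge d.$$

Each ratio on the left has the same phase average as $s_i/\kappa_i$. That average is therefore at least $d$. Equality requires the $\kappa_i^{(r)}$ to coincide for almost all phases, and hence requires equal energy fractions. Since $\mu(-RL)\le0$, we conclude that $E_{ib}=H_i/d$ $\mu$-almost everywhere. □

The set $\mathcal M$ has Boltzmann measure zero. On it $|q_{ib}|\le\sqrt{2T_k}/\omega_b$, so the limiting distribution of configurations is also wrong at every temperature.

The 50-dimensional Gaussian of Ref. [3] has a Wishart covariance matrix. Its frequencies have a joint density, so they are distinct and rationally independent with probability one. Both Theorem 5.1 and Theorem 7.2 apply to it. With three or more temperatures, weakening the bath leads to the Boltzmann ensemble if momenta are rescaled, and to a singular ensemble if they are not.

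## VIII. DISCUSSION

Momentum rescaling is usually viewed as a way to remove kinetic energy from the acceptance test. With a weak Berendsen bath it also decides which ensemble is sampled. Under the assumptions of Theorem 5.1, rescaled swaps produce the canonical fluctuations, and the bath is a perturbation whose effect vanishes with its strength. The estimate (6) holds for both kinds of swap. The swap step is thus nearly in equilibrium at weak coupling even when the ensemble is wrong, and this equilibrium is not by itself evidence of correctness.

The positive result has four limitations. It concerns the exact flow and does not account for time-step error. It uses Poisson attempt times, and we have not proved it for a fixed swap interval. It requires a smooth potential, which excludes unregularized Lennard-Jones and Coulomb singularities. Finally, it gives no estimate of $\gamma_0$, which may be very small for a large system. It therefore does not validate any particular simulation at finite coupling, and a canonical thermostat remains the safer choice in practice. The dependence of $\gamma_0$ on the dimension and the swap rate is the main quantitative question left open.

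## APPENDIX A: GENERIC CONFINING POTENTIALS

The conditions of Sec. II A on $\mathbb R^d$ are stable under perturbations bounded in $C^2$. They therefore define an open set in the Whitney $C^\infty$ topology. We show that (H2) holds on a residual subset of it.

Put $g=\nabla U(q)$. Induction on $n\ge1$ gives

$$\nabla U_n(q)=2D^{n+1}U(q)[g,\dots,g,\cdot\,]+\text{terms involving derivatives of order at most }n.$$

When $g\ne0$, the leading term is a surjective linear function of the symmetric tensor $D^{n+1}U(q)$. The map from the $(2d+1)$-jet of $U$ to the $d\times2d$ matrix $(\nabla U_1,\dots,\nabla U_{2d})$ is triangular in the order of differentiation. It is therefore a submersion wherever $g\neq0$.

Matrices of rank $r<d$ form a submanifold of codimension $(d-r)(2d-r)\ge d+1$. Thom's jet transversality theorem [19] implies that, for a residual set of functions on $\mathbb R^d$, the jet avoids any given finite union of submanifolds of codimension greater than $d$. For such $U$ we have $V(q)=\mathbb R^d$ at every noncritical point. Morse functions are also residual, and their critical points are isolated. For $U$ in the intersection, each line meets $\{q:V(q)\neq\mathbb R^d\}$ in a countable set, which proves (H2).

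## References

[1] Y. Sugita and Y. Okamoto, Chem. Phys. Lett. **314**, 141 (1999).

[2] H. J. C. Berendsen, J. P. M. Postma, W. F. van Gunsteren, A. DiNola, and J. R. Haak, J. Chem. Phys. **81**, 3684 (1984).

[3] B. Cooke and S. C. Schmidler, J. Chem. Phys. **129**, 164112 (2008).

[4] E. Rosta, N.-V. Buchete, and G. Hummer, J. Chem. Theory Comput. **5**, 1393 (2009).

[5] Z. Lin and W. F. van Gunsteren, J. Chem. Phys. **143**, 034110 (2015).

[6] S. C. Harvey, R. K.-Z. Tan, and T. E. Cheatham III, J. Comput. Chem. **19**, 726 (1998).

[7] V. L. Golo and K. V. Shaitan, "Nonlinear regimes in thermostats of Berendsen's type," arXiv:cond-mat/0112477.

[8] E. Braun, S. M. Moosavi, and B. Smit, "Anomalous effects of velocity rescaling algorithms: the flying ice cube effect revisited," arXiv:1805.02295.

[9] T. Morishita, J. Chem. Phys. **113**, 2976 (2000).

[10] W. Nadler and U. H. E. Hansmann, Phys. Rev. E **76**, 057102 (2007).

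[11] Y. Mori and Y. Okamoto, "Replica-exchange molecular dynamics simulations for various constant temperature algorithms," arXiv:1004.2057.

[12] P. Dupuis, Y. Liu, N. Plattner, and J. D. Doll, Multiscale Model. Simul. **10**, 986 (2012).

[13] D. Ruelle, J. Stat. Phys. **85**, 1 (1996).

[14] L. Wu, Ann. Inst. Henri Poincaré Probab. Stat. **36**, 435 (2000).

[15] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations* (Springer, New York, 2000), Chap. III.

[16] J. Fritz, T. Funaki, and J. L. Lebowitz, Probab. Theory Relat. Fields **99**, 211 (1994).

[17] Y. Bakhtin and T. Hurth, Nonlinearity **25**, 2937 (2012).

[18] B. Leimkuhler, E. Noorizadeh, and F. Theil, J. Stat. Phys. **135**, 261 (2009).

[19] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities* (Springer, New York, 1973), Chap. II.
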